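\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The cut locus of the projective Reeds-Shepp car on $S^2$\\
by comparison with great circles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider curves on the unit sphere with prescribed endpoints and prescribed
unoriented tangent lines at the endpoints, with cost
$\int(1+\kappa^2)|\dot x|^2dt$, where $\kappa$ is the geodesic curvature.
Boscain and Rossi wrote this as a sub-Riemannian problem on the lens space
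$L(4,1)$ and deduced its cut locus from their optimal synthesis on $SU(2)$.

We give a short self-contained proof of their theorem, including the synthesis
on $SU(2)$. Existence, optimality and the number of minimizers all follow from
one comparison with the great circles of $S^3$. The Pontryagin Maximum
Principle, conjugate points and the inversion of the sub-Riemannian exponential
map are not needed. The comparison also gives the squared distance on $SU(2)$ as
the maximum of an elementary function of one variable. From this formula we
derive the strata of the cut locus and the way they are glued.
\end{abstract}

\section{Introduction}

Choose two points of the unit sphere $S^2$ and a tangent line at each of them.
The \emph{projective Reeds-Shepp car with quadratic cost} has to travel from the
first point to the second, tangent to these lines at both ends, so that
\begin{equation}\label{e-cost}
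\int_0^T\left(|\dot x(t)|^2+\kappa(t)^2|\dot x(t)|^2\right)dt\ \to\ \min .
\end{equation}
Here $T$ is fixed and $\kappa$ is the geodesic curvature of $x(\cdot)$. The car
may reverse and may turn on the spot. Boscain and Rossi \cite{BR2} studied this
problem in connection with mechanics and with models of the visual cortex. It is
a sub-Riemannian problem on the bundle $PTS^2\simeq L(4,1)$ of tangent lines, a
quotient of $SU(2)$ by a group of order four. As in their main theorem, the two
terms of the cost have the same weight throughout this paper.

That theorem \cite[Theorem 4]{BR2} describes the \emph{cut locus}, the set of
final configurations for which the minimizer is not unique. It is a stratified
set $K^{loc}\cup K^{sym}$, where
\begin{itemize}
\item $K^{loc}$ is a circle through the initial configuration, with that
configuration removed;
\item $K^{sym}$ consists of the classes having at least two representatives in
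$SU(2)$ at minimal distance from the identity.
\end{itemize}
The passage from $SU(2)$ to $L(4,1)$ is a covering argument. The difficulty lies
on $SU(2)$, where one must count the minimizers reaching each point. For this
count and for the distance, \cite{BR2} relies on \cite{BR1}.

\subsection{Earlier approaches}

The usual treatment of $SU(2)$ has three steps.
\begin{enumerate}
\item Minimizers exist by a compactness theorem, and they satisfy the Pontryagin
Maximum Principle (PMP).
\item Abnormal extremals are excluded and the Hamiltonian system is integrated.
\item One finds where two of the resulting geodesics first meet, which amounts
to inverting the exponential map.
\end{enumerate}
This is the scheme of \cite{BR1}; see also \cite[Chapter 13]{ABB} and \cite{CMV}.
Berestovskii and Zubareva \cite{BZ} carry out the third step with four
monotonicity lemmas. They obtain a distance formula with five cases, which
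corrects the one stated in \cite{BR1} and quoted in \cite{BR2}. One can also pass
to the quotient by the rotational symmetry, see \cite{DS}. For the Berger
metrics, which converge to the sub-Riemannian one, Podobryaev and Sachkov
\cite{PS} compare Maxwell times with conjugate times and apply Hadamard's global
diffeomorphism theorem. Podobryaev \cite{P} extends this to the lens spaces of
\cite{BR1}, whose group action differs from the one considered here.

\subsection{The comparison with great circles}

We replace all three steps by the following observation. Superimpose on a
horizontal curve of constant speed $\ell$ a uniform vertical rotation of speed
$c$. The new curve has speed $\sqrt{\ell^2+c^2}$ in the round sphere
$SU(2)\simeq S^3$, and it cannot be shorter than the round distance between its
endpoints. Each $c$ thus gives a lower bound for $\ell$. For the best $c$ the
bound is attained, and the minimizers come from shortest arcs of great circles.
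The cut locus of $SU(2)$ is then explained by the fact that such an arc is unique
unless its endpoints are antipodal.

Several ingredients are known. That normal geodesics on a principal bundle are
Riemannian geodesics corrected by a vertical flow is classical, see
\cite[Chapter 11]{M} and \cite{GG}. The same change of variable is the rotating
frame of quantum control. Here it is applied to every competitor, not only to
extremals. For a class of step-two Carnot groups, Li \cite{Li} and Li and Zhang
\cite{LZ} express the squared distance as the supremum of a concave function of
the vertical covector. Formula \eqref{e-dist} below is an analogue on $SU(2)$,
for which we know no earlier reference. The covering argument is that of
\cite{BR1,BR2}, shortened so that no value of the distance is needed.

The equality $K_{[\Id]}=K^{loc}\cup K^{sym}$ requires only Lemma \ref{l-bound},
Theorem \ref{t-SU2} and Section \ref{s-cover}. The rest of Section \ref{s-main}
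proves that this set is stratified and that $K^{sym}$ is made of two discs. This
topological description is given in the introduction of \cite{BR2}, but it is not
derived in the proof there. (References to \cite{BR2} are to the preprint of
May 2008.)

Section \ref{s-problem} sets up the problem on $L(4,1)$. Section \ref{s-SU2}
solves the problem on $SU(2)$, and Section \ref{s-main} states and proves the
main result, Theorem \ref{t-main}. Standard definitions are collected in
Appendix \ref{a-basic}.

\section{The sub-Riemannian problem on $L(4,1)$}\label{s-problem}

\subsection{The structure on $SU(2)$}

We write the elements of $SU(2)$ as
$g=\left(\begin{smallmatrix}\al&\beta\\-\bar\beta&\bar\al\end{smallmatrix}\right)$
with $|\al|^2+|\beta|^2=1$. The matrices
\[
p_1=\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
p_2=\frac12\begin{pmatrix}0&i\\i&0\end{pmatrix},\qquad
k=\frac12\begin{pmatrix}i&0\\0&-i\end{pmatrix}
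\]
satisfy $[p_1,p_2]=k$, $[p_2,k]=p_1$, $[k,p_1]=p_2$. They are an orthonormal
basis of $su(2)$ for the conjugation-invariant product
$\langle X,Y\rangle=-2\Tr(XY)$. Put $\pp=\R p_1+\R p_2$ and $\kk=\R k$. The
subgroup $e^{\kk}$ is the circle $\beta=0$, and conjugation by its elements
preserves $\pp=\kk^\perp$.

A Lipschitz curve $\ga$ is \emph{horizontal} if $\ga^{-1}\dot\ga\in\pp$ almost
everywhere. Its speed is $|\ga^{-1}\dot\ga|$, and $d$ denotes the resulting
sub-Riemannian distance. A \emph{minimizer} is a shortest horizontal curve
between its endpoints, parametrized on $[0,1]$ with constant speed.

\subsection{The quotient}

Let $j=e^{\pi p_2}=2p_2$ and $H=\{\pm\Id,\pm j\}$. The lens space of \cite{BR2}
is $L(4,1)=SU(2)/H$, with projection $\Pi(g)=[g]=gH$. (It is defined there by
writing $g=e^{-bp_2}e^{ap_1}e^{cp_2}$ and taking $c$ modulo $\pi$.) Conjugation
by $j$ sends $(p_1,p_2,k)$ to $(-p_1,p_2,-k)$. Hence right multiplication by $H$
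preserves horizontality and speed, and both notions descend to $L(4,1)$.

We use the coordinates $z=\al$, $w=i\beta$, and write $g=(z,w)$, $[g]=[z,w]$.
Then
\begin{equation}\label{e-class}
(z,w)\,j=(w,-z),\qquad [z,w]=\{\pm(z,w),\ \pm(w,-z)\}.
\end{equation}

\subsection{Identification with $PTS^2$}

Regard $S^2$ as the unit sphere of $su(2)$, and associate with $g$ the
orthonormal frame $x=gp_2g^{-1}$, $v=gkg^{-1}$, $n=gp_1g^{-1}$. The group $SU(2)$
acts transitively on the pairs $(x,\pm v)$, and the stabilizer of $(p_2,\pm k)$
is $H$. So $L(4,1)\simeq PTS^2$. If $g^{-1}\dot g=u_1p_1+u_2p_2+u_3k$, then
\[
\dot x=u_1v-u_3n,\qquad \dot v=-u_1x+u_2n .
\]
Thus $\dot x$ is parallel to $v$ exactly when $g(\cdot)$ is horizontal. In that
case $|\dot x|^2=u_1^2$, and $\kappa^2|\dot x|^2=u_2^2$ wherever $\dot x\ne0$.
The cost \eqref{e-cost} is therefore the energy $\int(u_1^2+u_2^2)\,dt$, which is
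minimized by the shortest horizontal curves run at constant speed. By left
invariance we may start from $[\Id]$.

\section{The $\kk\oplus\pp$ problem on $SU(2)$ by comparison}\label{s-SU2}

The bi-invariant Riemannian metric defined by $\langle\cdot,\cdot\rangle$ makes
$SU(2)$ a round sphere of radius $2$. The round distance from $\Id$ is
$\rho(g)=2\arccos(\re\al)$. We use two elementary facts about it (see Appendix
\ref{a-sphere}).
\begin{description}
\item[(S1)] The shortest constant-speed curves $[0,1]\to SU(2)$ from $\Id$ to $h$
are the arcs $e^{tA}$ with $e^A=h$ and $|A|\le2\pi$. If $h\neq-\Id$ there is
exactly one such $A$. If $h=-\Id$, these $A$ form the sphere $|A|=2\pi$.
\item[(S2)] The function $\rho$ is smooth away from $\pm\Id$, and
$\frac{d}{ds}\big|_{s=0}\rho(e^Ae^{sk})^2=2\langle A,k\rangle$ for $0<|A|<2\pi$.
\end{description}

\subsection{A lower bound for the length}

For $A=P+ck$, with $P\in\pp$ and $c\in\R$, set
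\begin{equation}\label{e-geod}
\ga_A(t)=e^{tA}e^{-ctk},\qquad\text{so that}\qquad
\ga_A^{-1}\dot\ga_A=e^{ctk}Pe^{-ctk}.
\end{equation}
This curve is horizontal, with speed $|P|$ and initial velocity $P$. These are
the $\kk\oplus\pp$ geodesics of Agrachev, Brockett, Kupka and Jurdjevic (see
\cite[Section 2.3]{BR1} for the history), but we assume nothing about their
optimality.

\begin{lemma}\label{l-bound}
Let $\ga:[0,1]\to SU(2)$ be a horizontal curve of constant speed $\ell$ from
$\Id$ to $g$, and let $c\in\R$. Then
\[
\ell^2\ \ge\ f_g(c):=\rho(ge^{ck})^2-c^2 .
\]
Equality holds if and only if $\ga=\ga_A$ for some $A$ such that
\begin{equation}\label{e-A}
e^A=ge^{ck},\qquad |A|\le2\pi,\qquad \langle A,k\rangle=c .
\end{equation}
\end{lemma}

\begin{proof}
The curve $\eta(t)=\ga(t)e^{ctk}$ joins $\Id$ to $ge^{ck}$, and
\[
\eta^{-1}\dot\eta=e^{-ctk}(\ga^{-1}\dot\ga)e^{ctk}+ck .
\]
The first term lies in $\pp$ and has norm $\ell$. So $\eta$ has constant speed
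$\sqrt{\ell^2+c^2}$, which gives the inequality. By (S1), equality means that
$\eta(t)=e^{tA}$ with $e^A=ge^{ck}$ and $|A|\le2\pi$. In that case
$A=\eta^{-1}\dot\eta$ has $k$-component $c$, and $\ga=\ga_A$.
\end{proof}

\subsection{Minimizers and distance}

\begin{theorem}\label{t-SU2}
The identity is joined to $g\in SU(2)$ by exactly one minimizer if
$g\notin e^{\kk}$ or $g=\Id$, and by infinitely many if
$g\in e^{\kk}\setminus\{\Id\}$. Moreover, for $g=(z,w)$,
\begin{equation}\label{e-dist}
d(\Id,g)^2=4F(z),\qquad
F(z):=\max_{s\in\R}\left\{\arccos^2\big(\re(ze^{is})\big)-s^2\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{e-A} has a solution $A$ for some $c$. Then $\ga_A$ ends at
$g$ and attains the bound of Lemma \ref{l-bound}. Hence
$d(\Id,g)^2=f_g(c)=\max f_g$, which is \eqref{e-dist} with $c=2s$. By the
equality case of the lemma, the minimizers are exactly the curves $\ga_A$ with
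$A$ solving \eqref{e-A} \emph{for this same $c$}. It remains to find such a $c$
and to count the solutions. For $g=\Id$ take $c=0$; the only solution is $A=0$.

Let $g\notin e^{\kk}$. Then $ge^{ck}\neq\pm\Id$ for all $c$, so $f_g$ is smooth.
Since $\rho$ is bounded, $f_g$ has a maximum point $c$. By (S1), exactly one $A$
satisfies the first two conditions in \eqref{e-A}. It also satisfies the third,
because (S2) gives
\[
0=f_g'(c)=2\langle A,k\rangle-2c .
\]

Let $g=e^{\theta k}$ with $0<\theta<4\pi$. Take $c=2\pi-\theta$, so that
$ge^{ck}=-\Id$. By (S1), the solutions are the $A=P+ck$ with $P\in\pp$ and
$|P|^2=4\pi^2-c^2=\theta(4\pi-\theta)>0$. They form a circle, and they give
curves with different initial velocities.
\end{proof}

The last case, with $\theta=2\psi$, also shows that
\begin{equation}\label{e-circle}
F(e^{i\psi})=\psi(2\pi-\psi),\qquad 0\le\psi\le2\pi .
\end{equation}

\section{Proof of the main result}\label{s-main}

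\begin{theorem}[Boscain and Rossi]\label{t-main}
Let $K_{[\Id]}$ be the cut locus from $[\Id]$ of the structure on $L(4,1)$
defined in Section \ref{s-problem}. Put
\begin{align*}
K^{loc}&=\Pi(e^{\kk})\setminus\{[\Id]\},\\
K^{sym}&=\big\{[g]\ \big|\ d(g,h_1)=d(g,h_2)=\min_{h\in H}d(g,h)
\text{ for some }h_1\ne h_2\text{ in }H\big\}.
\end{align*}
\begin{enumerate}
\item[(i)] $K_{[\Id]}=K^{loc}\cup K^{sym}$.
\item[(ii)] $K^{sym}=K^a\cup K^b$. Here $K^a$ is a closed disc with two boundary
points identified, so that its boundary becomes two loops $\sigma_1,\sigma_2$
with one common point. The set $K^b$ is a disc attached to $K^a$ along the closed
path $\sigma_1\sigma_1\sigma_2\sigma_2$. The set $K^{loc}$ is a circle minus a
point, and it meets $K^{sym}$ in a closed arc which crosses $K^a$ from $\sigma_1$
to $\sigma_2$.
\item[(iii)] $K_{[\Id]}$ has an analytic stratification made of three points,
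seven open arcs and three open discs.
\end{enumerate}
\end{theorem}

\subsection{The cut locus}\label{s-cover}

Call a representative of a class \emph{nearest} if it minimizes $d(\Id,\cdot)$ in
that class. Since $d(g,h)=d(gh^{-1},\Id)$ for $h\in H$, the set $K^{sym}$
consists of the classes with at least two nearest representatives.

\begin{proof}[Proof of (i)]
A horizontal curve from $[\Id]$ has a unique lift starting at $\Id$, with the
same speed. So the minimizers from $[\Id]$ to a class $q$ correspond bijectively
to the minimizers from $\Id$ to the nearest representatives of $q$. By Theorem
\ref{t-SU2} each representative is reached by a minimizer, hence
$K^{sym}\subset K_{[\Id]}$. The point $[\Id]$ belongs to neither side of (i).

Now let $q\neq[\Id]$ have a single nearest representative $g$. By Theorem
\ref{t-SU2}, $q\in K_{[\Id]}$ if and only if $g\in e^{\kk}$, and this implies
$q\in K^{loc}$. Conversely, if $q\in K^{loc}$, its representatives are $\pm(z,0)$
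and $\pm(0,z)$ with $|z|=1$. By \eqref{e-dist} the last two are equidistant from
$\Id$, so neither can be the single nearest one. Hence $g\in e^{\kk}$.
\end{proof}

\begin{remark}
The proof in \cite{BR2} asserts that one of $\pm(z,0)$ is always nearest. This
fails for $z=i$, where these points are at distance $\sqrt3\,\pi$ and $\pm(0,z)$
are at distance $\pi$. The theorem is unaffected, since such classes lie in
$K^{sym}$.
\end{remark}

\subsection{The strata}

By \eqref{e-class} and \eqref{e-dist}, finding the nearest representatives of
$[z,w]$ means comparing the four numbers $F(\pm z)$, $F(\pm w)$.

\begin{lemma}\label{l-F}
The function $F$ is continuous on the closed unit disc, analytic in its interior,
and satisfies $F(\bar z)=F(z)$. Moreover:
\begin{enumerate}
\item[(a)] $\partial_\psi F(re^{i\psi})>0$ for $0<r\le1$ and $0<\psi<\pi$;
\item[(b)] for $r\in[0,1]$ we have $F(r)=\arccos^2r$, and $F(ir)$ is strictly
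increasing in $r$.
\end{enumerate}
In particular $F(-z)-F(z)$ has the sign of $\re z$.
\end{lemma}

\begin{proof}
The maximum in \eqref{e-dist} is attained in $[-\pi,\pi]$, which gives
continuity. The change $s\mapsto-s$ gives the symmetry. Let $|z|<1$ and
$\tau(s)=\arccos\re(ze^{is})\in(0,\pi)$. Then $\tau'\sin\tau=\im(ze^{is})$, so
$|\tau'|<1$ and $\tau''=(1-\tau'^2)\cot\tau$. Therefore
\[
(\tau^2-s^2)''=-2(1-\tau'^2)(1-\tau\cot\tau)<0 .
\]
By the implicit function theorem the maximum point $s=s(z)$ is analytic, and so
is $F$. At that point $s=\tau\tau'$, hence $|s|<\pi$. By concavity, $s$ has the
sign of $\tau'(0)$, which is the sign of $\im z$. In particular
$F(r)=\arccos^2r$. Since $s$ is a critical point, it can be held fixed when
differentiating $F$. This gives
\[
\partial_\psi F(re^{i\psi})=2\tau\tau'=2s,\qquad
\frac{d}{dr}F(ir)=\frac{2\tau\sin s}{\sin\tau},
\]
and both are positive for $0<r<1$, $0<\psi<\pi$. For $r=1$, (a) follows from
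\eqref{e-circle}, and (b) extends to $[0,1]$ by continuity. The last assertion
follows from (a), because $F(-re^{i\psi})=F(re^{i(\pi-\psi)})$.
\end{proof}

\begin{proof}[Proof of (ii)]
Two distinct elements of a class have the form $\pm(w,-z)$, or the form $(z,w)$
and $(w,-z)$. We ask that both be nearest and use the last assertion of Lemma
\ref{l-F}. This gives $K^{sym}=K^a\cup K^b$, where
\begin{align*}
K^a&=\{[z,w]\mid \re w=0,\ F(w)\le F(z),\ F(w)\le F(-z)\},\\
K^b&=\Pi(D^b),\qquad D^b=\{(z,w)\mid \re z\ge0,\ \re w\ge0,\ F(z)=F(w)\}.
\end{align*}

Both sets are described by one function. Let $r_0=1/\sqrt2$ and consider the
half-disc $W=\{w\in\C\mid |w|\le r_0,\ \re w\ge0\}$. For $w\in W$ put $r=|w|$ and
$R=\sqrt{1-r^2}\ge r$. By Lemma \ref{l-F},
\[
F(R)\le F(r)\le F(w)\le F(ir)\le F(iR),
\]
and the two outer inequalities are strict if $r<r_0$. By (a) there is a unique
\[
\zeta(w)=Re^{i\phi(w)},\quad 0\le\phi(w)\le\pi/2,
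\qquad\text{such that}\qquad F(\zeta(w))=F(w).
\]
The function $\phi$ is continuous, because its graph is compact, and
$\phi(\bar w)=\phi(w)$. We have $0<\phi(w)<\pi/2$ if $r<r_0$, and
$\phi(w)=|\arg w|$ if $r=r_0$.

\medskip\noindent\emph{The set $K^a$.}
Write $w=iy$. The inequalities defining $K^a$ imply $F(iy)\le F(i|z|)$ by (a),
hence $|y|\le r_0$ by (b). Changing the sign of $(z,w)$, we may assume
$\im z\ge0$. Then (a) shows that $K^a=\Pi(D^a)$, with
\[
D^a=\left\{\big(\sqrt{1-y^2}\,e^{i\psi},\,iy\big)\ \middle|\
|y|\le r_0,\ \ \phi(iy)\le\psi\le\pi-\phi(iy)\right\}.
\]
This is a closed disc, bounded by two arcs which meet only at their endpoints
$r_0(i,\pm i)$. On $D^a$ we have $\im z>0$, so no two of its points are opposite.
We also have $|w|\le|z|$, so two of its points can differ by $\pm j$ only if
$|w|=|z|$. Hence $\Pi$ identifies the two endpoints and nothing else. The two
arcs become the loops
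\[
\sigma_1(y)=[\zeta(iy),iy],\qquad
\sigma_2(y)=\big[-\overline{\zeta(iy)},iy\big],\qquad -r_0\le y\le r_0 .
\]

\medskip\noindent\emph{The set $K^b$.}
By (a), $D^b$ is the union of the four copies of $W$ parametrized by
\[
(\zeta(w),w),\qquad (w,\zeta(w)),\qquad
\big(\overline{\zeta(w)},w\big),\qquad \big(w,\overline{\zeta(w)}\big).
\]
They overlap only where $|w|=r_0$, that is, along the four arcs
$r_0(e^{\pm i\psi},e^{\pm i\psi})$, $0\le\psi\le\pi/2$, with independent signs.
These arcs join the centre $r_0(1,1)$ to the four corners $r_0(\pm i,\pm i)$.
Each copy contains the two arcs with a given first sign or with a given second
sign. So the copies fit together like the four triangles into which the diagonals
cut a square.

Hence $D^b$ is a closed disc, whose four sides are the images of the diameter
$\re w=0$ of $W$. With $\zeta=\zeta(iy)$ and $y$ running from $-r_0$ to $r_0$,
the consecutive sides are
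\[
(\zeta,iy),\qquad(-iy,\zeta),\qquad(\bar\zeta,-iy),\qquad(iy,\bar\zeta).
\]
By \eqref{e-class} they project to $\sigma_1,\sigma_1,\sigma_2,\sigma_2$. The
remaining points of $D^b$ are those in the open set
$U=\{\re z>0,\ \re w>0\}$. Multiplication by $j$ turns the vector $(\re z,\re w)$
through a right angle, so $\Pi$ is injective on $U$ and $\Pi(U)$ does not meet
$K^a$. This proves the claim about $K^b$.

\medskip\noindent\emph{The set $K^{loc}$.}
It is the open arc $[e^{i\psi},0]$, $0<\psi<\pi$, both ends of which tend to
$[\Id]$. By \eqref{e-circle} and $F(0)=\pi^2/4$, we have
$\phi(0)=\pi(1-\sqrt3/2)$, and the class $[e^{i\psi},0]$ lies in $K^{sym}$
exactly when $\phi(0)\le\psi\le\pi-\phi(0)$. This is the arc $y=0$ of $K^a$, from
$\sigma_1(0)$ to $\sigma_2(0)$.
\end{proof}

\begin{proof}[Proof of (iii)]
We take as strata:
\begin{itemize}
\item the points $\sigma_1(0)$, $\sigma_2(0)$ and $[ir_0,ir_0]$;
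\item the three open arcs into which these points cut $K^{loc}$, and the four
into which they cut $\sigma_1$ and $\sigma_2$;
\item the images of the halves $y>0$ and $y<0$ of the interior of $D^a$, and the
image of $D^b\cap U$.
\end{itemize}
By the proof of (ii) they partition $K_{[\Id]}$, and the closure of each in
$K_{[\Id]}$ is a union of strata. Those of positive dimension lift to $U$ or to
$\{\im z>0,\ |w|<|z|\}$, two open sets on which $\Pi$ is an analytic embedding.
So it suffices to see that the lifts are analytic submanifolds.

The arcs of $K^{loc}$ are open in the circle $w=0$, and the interior of $D^a$ is
open in the sphere $\re w=0$. The function $\phi(iy)$ is analytic for
$0<|y|<r_0$, by (a) and the implicit function theorem. Finally, $F(z)-F(w)$ is
analytic on $U$ and has no critical point there. Indeed, if $z$ or $w$ is not
real, we vary its argument and use (a). If both are real, then
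$(z,w)=(\cos\theta,\sin\theta)$, and $F(z)-F(w)=\theta^2-(\pi/2-\theta)^2$ has
derivative $\pi$ in $\theta$.
\end{proof}

\begin{remark}
In matrix entries, the equation $\re w=0$ of $K^a$ reads $\im\beta=0$. The
introduction of \cite{BR2} has $\re\beta=0$. That is the equation obtained for the
isometric quotient in which $H$ is generated by $e^{\pi p_1}$ instead of
$e^{\pi p_2}$.
\end{remark}

\subsection{Loss of optimality}

In \cite{BR2} the conjugate locus is used to show that $K_{[\Id]}$ is also the
set where geodesics cease to be optimal. This too can be seen directly.

\begin{corollary}
Let $\Pi\circ\ga_A$, with $|A|\le2\pi$, be a minimizer from $[\Id]$ to
$q\ne[\Id]$. It is still a shortest curve on $[0,t]$ for some $t>1$ if and only
if $q\notin K_{[\Id]}$.
\end{corollary}

\begin{proof}
If $q\notin K_{[\Id]}$, then $\ga_A(1)$ is the only nearest representative of $q$
and is not in $e^{\kk}$, so $|A|<2\pi$. For $t$ close to $1$ we have $|tA|<2\pi$,
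so $\ga_{tA}$ is a minimizer by Lemma \ref{l-bound}. Its endpoint is still
nearest, by continuity of $F$. This curve is a reparametrization of
$\ga_A|_{[0,t]}$.

Conversely, suppose that $\Pi\circ\ga_A$ is shortest on $[0,t]$ with $t>1$.
Replace its part over $[0,1]$ by any minimizer to $q$. The new curve is shortest
and has constant speed, so by the proof of Theorem \ref{t-SU2} it is the
projection of a curve \eqref{e-geod}. It is thus analytic. It agrees with
$\Pi\circ\ga_A$ on $[1,t]$, hence everywhere. So the minimizer to $q$ is unique.
\end{proof}

\appendix
\section{Basic definitions and facts}\label{a-basic}

\subsection{Distance, cut locus, stratification}

The length of a horizontal curve is the integral of its speed, and the distance
between two points is the infimum of the lengths of the horizontal curves joining
them. Every horizontal curve can be reparametrized on $[0,1]$ with constant
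speed, equal to its length.

The cut locus from $q_0$ is the set of points joined to $q_0$ by more than one
minimizer. In \cite{BR2} minimizers are counted through their normalized initial
covectors, which for $\ga_A$ is $A/|P|$. The two counts agree, because
\eqref{e-geod} shows that a nonconstant $\ga_A$ determines $P$ and $c$.

By an analytic stratification of a set we mean a finite partition into connected
embedded analytic submanifolds, such that the relative closure of each piece is a
union of pieces.

\subsection{The round sphere}\label{a-sphere}

The map $g\mapsto2(\al,\beta)$ is an isometry from $SU(2)$, with its bi-invariant
metric, onto the sphere of radius $2$ in $\C^2$. Since $A^2=-\frac14|A|^2\Id$, for
$A\ne0$ we have
\[
e^{tA}=\cos\frac{t|A|}{2}\,\Id+\sin\frac{t|A|}{2}\,\frac{2A}{|A|}.
\]
These curves are the great circles through $\Id$, run with speed $|A|$. So (S1)
says that the shortest curves of a sphere are the arcs of great circles not
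longer than a half circle. For (S2), differentiate
$\cos(\rho(h)/2)=\frac12\Tr h$ along $h=e^Ae^{sk}$ at $s=0$. This gives
\[
-\frac12\sin\frac{|A|}{2}\;\frac{d\rho}{ds}
=\frac12\Tr(e^Ak)=-\frac12\sin\frac{|A|}{2}\;\frac{\langle A,k\rangle}{|A|},
\]
and (S2) follows because $\rho(e^A)=|A|$.

\end{document}
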